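\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CO}{\mathcal{CO}}

\title{A Short Proof of Schlegel's Theorem on\\ Equivalent Choice Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider many-to-one matching with contracts where students' preferences are
monotone in contract terms and colleges' choices satisfy the irrelevance of
rejected contracts. \citet{Schlegel2020} proved that a choice profile is
equivalent, for the cumulative offer algorithm, to a profile satisfying
substitutability and the law of aggregate demand exactly when it satisfies the
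observable versions of these conditions. We give a short, self-contained proof.
Its only lemma, proved by an induction of a few lines, says that the union of
two observable sets can be reached from each of them.

For markets where each college has a rival that can contract with every
student, we also prove the necessity part of the associated maximal domain
result directly. \emph{JEL-classification:} C78, D47
\end{abstract}

\section{Introduction}

Many clearing houses that assign students to colleges, or workers to firms,
also settle the terms of each match, such as a stipend or a salary. Deferred
acceptance is stable and group-strategy-proof in these markets if colleges'
choices satisfy substitutability and the law of aggregate demand
\citep{HM2005,HK2009}. Both conditions restrict the choice from every set of
contracts, although a college can face only some of these sets in the course of
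the algorithm. Those sets are called observable.

\citet{Schlegel2020} showed that nothing is lost by imposing the conditions
only along observable sequences of offers, provided that students always prefer
better terms at the same college. A choice function that satisfies them along
these sequences can be replaced by one that satisfies them everywhere, and no
outcome of the cumulative offer algorithm changes. The converse holds as well.

In this paper we simplify the proof. We use Schlegel's replacement, the virtual
choice function. The difficulty in analyzing it is that the hypotheses compare
sets along one sequence of offers, whereas the conclusion requires comparisons
across sequences. The original proof first shows that all maximal observable
sequences in a set consist of the same contracts. For this it argues by
induction on the set, deletes a contract on which two sequences disagree, builds
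a third maximal sequence and derives a contradiction. A second lemma then uses
maximal extensions to compare nested observable sets.

We replace both arguments by one direct induction, in which no maximal sequence
appears. A contract can be offered as soon as the same student's better
contracts with the college are rejected, and further rejections cannot spoil
this condition. It follows in a few lines that, for observable sets $A$ and $B$,
one can get from $A$ to $A\cup B$ by such offers (Lemma~\ref{union}). This one
statement supplies the largest observable subset needed to define the virtual
choice function, and all comparisons needed to analyze it.

Section~\ref{model} sets up the model. Section~\ref{results} states the theorem
and its converse in their original generality (Theorems~\ref{main}
and~\ref{converse}). Their proofs, in Appendices~\ref{appA} and~\ref{appB}, use
no outside result. We then derive the consequences for mechanisms, for which we
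quote only the classical result on group-strategy-proofness. In particular,
Appendix~\ref{appC} proves the necessity statement that \citet{Schlegel2020}
takes from \citet{HKW2021}, assuming a second college that can contract with
every student. That appendix is not needed for the two theorems.

\subsection{Related Literature}

The two theorems and their corollaries are due to \citet{Schlegel2020}, whose
proof is the only earlier one we know of. Once Lemma~\ref{union} is available,
we check the same properties of the virtual choice function as he does. A
related notion of equivalence, for unrestricted preferences, appears in
\citet{Jagadeesan2019}. The observable conditions were introduced by
\citet{HKW2021}, and the order-independence argument that we avoid goes back to
\citet{HirataKasuya2014}.

The principle behind Lemma~\ref{union} is old: if a move stays available until
it is made, two executions can be merged. It underlies the confluence theorem of
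\citet{Keller1975} and the analysis of chip-firing by \citet{BLS1991}.
\citet[Theorem~4]{Ishida2026} uses it to show that the reachable proposal sets in
the marriage problem are closed under unions. The closest argument in matching
with contracts is the combination of offer processes in \citet{HKW2021}, to whom
we owe the idea of treating both orders of combination in one induction. Our
contribution is a form of this principle that is immediate to prove and from
which both theorems follow.

Appendix~\ref{appC} also rests on known ideas. Induction over truncated
preferences is used by \citet{HirataKasuya2017} and \citet{HKW2021}, and
auxiliary colleges with one seat by \citet{HM2005} and \citet{HKW2021}.

\section{Model and Known Results}\label{model}

\subsection{Model}

Let $C$, $S$ and $T$ be finite sets of \textbf{colleges}, \textbf{students} and
\textbf{contract terms}, with $T$ strictly and totally ordered by
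$\vartriangleright$. A \textbf{contract} is an element $x=(x_C,x_S,x_T)$ of a
given set $X\subseteq C\times S\times T$. For $Y\subseteq X$, we write $Y_c$ and
$Y_s$ for the contracts of college $c$ and of student $s$ in $Y$, and $Y_S$ for
the students who appear in $Y$. The contracts that improve on the terms of $x$
are
\[
P(x):=\{x'\in X: x'_C=x_C,\ x'_S=x_S,\ x'_T\vartriangleright x_T\}.
\]
For $Y\subseteq X_c$ put
\[
\U(Y):=Y\cup\bigcup_{y\in Y}P(y),\qquad
Y^{\min}:=Y\setminus\bigcup_{y\in Y}P(y).
\]
Thus $Y^{\min}$ consists of each student's worst contract in $Y$.

A \textbf{choice function} $Ch_c$ selects from each $Y\subseteq X_c$ a subset
with at most one contract per student. It is required to satisfy the
\textbf{irrelevance of rejected contracts (IRC)} of \citet{AS2013}:
\[
Ch_c(Y)\subseteq Z\subseteq Y\ \Rightarrow\ Ch_c(Z)=Ch_c(Y).
\]
The rejected contracts are $R_c(Y):=Y\setminus Ch_c(Y)$. The function is
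\textbf{monotone in contract terms} if $Ch_c(Y)\subseteq Y^{\min}$ for all $Y$.
For a \textbf{choice profile} $Ch=(Ch_c)_{c\in C}$ and $F\subseteq X$, let
$Ch(F):=\bigcup_c Ch_c(F_c)$ and $R(F):=F\setminus Ch(F)$. A profile satisfies a
condition if each of its choice functions does.

Student $s$ ranks $X_s$ and the outside option $\emptyset$ by a linear order
$\succeq_s$. Contracts ranked above $\emptyset$ are \textbf{acceptable}. All
preferences, true or reported, are \textbf{monotone}: $x_S$ prefers every
contract in $P(x)$ to $x$.

An \textbf{allocation} is a set $W\subseteq X$ with at most one contract per
student. Reading $W_s$ as the contract of $s$, or as the outside option if he has
none, let
\[
D(W):=\{x\in X: x\succeq_{x_S}W_{x_S}\}.
\]
The allocation is \textbf{stable} if its contracts are acceptable, $Ch(W)=W$,
and there is no college $c$ with a \textbf{blocking set} $Z\subseteq D(W)_c$,
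that is, a set with $W_c\neq Z=Ch_c(W_c\cup Z)$.

\subsection{Mechanisms}

A \textbf{mechanism} $\M$ assigns an allocation to every preference profile. It
is \textbf{stable} for $Ch$ if this allocation is always stable. It is
\textbf{strategy-proof} if no student can gain by misreporting, and
\textbf{group-strategy-proof} if no nonempty group has a joint misreport from
which all its members strictly gain.

\subsection{Stable Allocations}

For an allocation $W$ of acceptable contracts,
\begin{equation}\label{stable}
W\text{ is stable}\iff W=Ch(D(W)).
\end{equation}
Indeed, if $Ch_c(D(W)_c)\neq W_c$, then $Ch_c(D(W)_c)$ is a blocking set by IRC.
If the two sets are equal, IRC gives $Ch_c(W_c\cup Z)=W_c$ for every
$Z\subseteq D(W)_c$, including the empty set.

The \textbf{cumulative offer (CO) algorithm} works in rounds. In each round,
every student applies with his best acceptable contract that was not rejected in
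an earlier round, if he has one. The colleges then reject $R(F)$, where $F$ is
the set of all contracts offered so far. If none of this round's applications is
rejected, the algorithm ends with the outcome $\CO(Ch,\succeq):=Ch(F)$. The
\textbf{deferred acceptance mechanism} is defined in the same way, except that
$F$ contains only the current round's applications.

The two classical conditions are the following.

\medskip
\noindent\textbf{Substitutability}: $R_c(Z)\subseteq R_c(Y)$ whenever
$Z\subseteq Y\subseteq X_c$.

\medskip
\noindent\textbf{Law of Aggregate Demand}: $|Ch_c(Z)|\leq|Ch_c(Y)|$ whenever
$Z\subseteq Y\subseteq X_c$.

\begin{proposition}[\citealp{HM2005,HK2009}]\label{classical}
If $Ch$ satisfies substitutability and the law of aggregate demand, then
$\CO(Ch,\cdot)$ is a stable and group-strategy-proof mechanism.
\end{proposition}

\section{Results}\label{results}

\subsection{Equivalent Choice Functions}

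Two choice profiles $Ch$ and $Ch'$ are \textbf{equivalent} if
$\CO(Ch,\cdot)=\CO(Ch',\cdot)$. Two choice functions $Ch_c$ and $Ch'_c$ are
equivalent if $(Ch_c,Ch_{-c})$ and $(Ch'_c,Ch_{-c})$ are equivalent for every
$Ch_{-c}$.

Given $Ch_c$, a set $A\subseteq X_c$ and a contract $x\in X_c\setminus A$, write
\[
A\to A\cup\{x\}\quad\text{if}\quad P(x)\subseteq R_c(A).
\]
We call this a \textbf{step}, and write $A\leadsto B$ if zero or more steps lead
from $A$ to $B$. A set $A$ is \textbf{observable} if $\emptyset\leadsto A$.
Every observable set satisfies $A=\U(A)$.

\medskip
\noindent\textbf{Observable Substitutability (OS)}: $R_c(A)\subseteq R_c(B)$
whenever $\emptyset\leadsto A\leadsto B$.

\medskip
\noindent\textbf{Observable Law of Aggregate Demand (OLAD)}:
$|Ch_c(A)|\leq|Ch_c(B)|$ whenever $\emptyset\leadsto A\leadsto B$.

\medskip
These are the conditions of \citet{Schlegel2020} in different notation. He
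imposes them along sequences in $X_c$ in which each contract $x$ and the set $A$
of its predecessors satisfy $P(x)\subseteq A$ and $x_S\notin Ch_c(A)_S$. Repeated
contracts change no set and can be deleted. For $x\notin A=\U(A)$ we have
$A_{x_S}\subseteq P(x)$, so his two requirements together say exactly that
$P(x)\subseteq R_c(A)$.

\begin{theorem}[\citealp{Schlegel2020}]\label{main}
A choice function $Ch_c$ that satisfies OS and OLAD is equivalent to a choice
function $Ch'_c$ that is monotone in contract terms and satisfies
substitutability and the law of aggregate demand.
\end{theorem}

For $Y\subseteq X_c$, let $Y^\vee$ be the union of all observable subsets of
$\U(Y)$. The \textbf{virtual choice function} is
\begin{equation}\label{virtual}
Ch'_c(Y):=Y^{\min}\setminus R_c(Y^\vee).
\end{equation}
One can think of an auction in which each student starts with his best terms and
concedes after each rejection, down to his worst terms in $Y$. The offers made
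are $Y^\vee$, and the virtual college admits the winners at their worst terms in
$Y$. By Lemma~\ref{union}, enlarging $Y$ merely continues the auction. Hence
rejections persist and the number of winners does not fall.
Appendix~\ref{appA} gives the proof.

\begin{remark}
Monotonicity matters because it fixes the set $P(x)$ of contracts with the
college that must be rejected before $x$ is offered. For unrestricted
preferences, observable substitutability does not imply that nested observable
sets have nested sets of rejections \citep[Example~1]{HirataKasuya2026}.\qed
\end{remark}

\begin{corollary}\label{sufficient}
If $Ch$ satisfies OS and OLAD, then its deferred acceptance mechanism is stable
and group-strategy-proof.
\end{corollary}

\begin{proof}
In the CO algorithm, offers to each college accumulate by steps (statement
$(*)$ in Appendix~\ref{appA}). So by OS a rejected contract is never chosen later.
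An application that is not rejected is repeated in the next round. Hence in
every round the current applications $Z$ and the accumulated offers $F$ satisfy
$Ch(F)\subseteq Z\subseteq F$. By IRC, deferred acceptance and the CO algorithm
coincide. In the last round the outcome is $W=Z=Ch(F)$ and $F=D(W)$, so $W$ is
stable by~\eqref{stable}. For group-strategy-proofness, apply
Theorem~\ref{main} to one college after another and use
Proposition~\ref{classical}.
\end{proof}

The same lemma yields the converse, which we prove in Appendix~\ref{appB}.

\begin{theorem}[\citealp{Schlegel2020}]\label{converse}
Let $Ch$ and $Ch'$ be equivalent profiles. If $Ch'$ satisfies substitutability,
then $Ch$ satisfies OS. If $Ch'$ also satisfies the law of aggregate demand, then
$Ch$ satisfies OLAD.
\end{theorem}

\subsection{A Maximal Domain Result}

A choice function has \textbf{unit demand} if it never chooses more than one
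contract. A domain of choice profiles is \textbf{Cartesian} if it is a product of
sets of choice functions, and \textbf{unital} if every unit demand profile
belongs to it. A \textbf{rival} of $c$ is a college $d\neq c$ that has a contract
in $X$ with every student. The next proposition is the version for monotone
preferences of a result of \citet{HKW2021}. We prove it in Appendix~\ref{appC}.

\begin{proposition}\label{necessary}
Suppose that $c$ has a rival and that $(Ch_c,Ch_{-c})$ admits a stable and
strategy-proof mechanism for every unit demand $Ch_{-c}$. Then $Ch_c$ satisfies
OS and OLAD.
\end{proposition}

\begin{corollary}\label{maximal}
Suppose that every college has a rival. Let $\mathcal{D}$ consist of the profiles
that are equivalent to a profile satisfying substitutability and the law of
aggregate demand. Then $\mathcal{D}$ is the unique maximal Cartesian, unital
domain in which every profile admits a stable and strategy-proof mechanism. The
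same holds for group-strategy-proofness.
\end{corollary}

\begin{proof}
By the two theorems, $\mathcal{D}$ consists of the profiles satisfying OS and
OLAD, so it is Cartesian. If $Ch_c$ has unit demand and $Z\subseteq Y$, then IRC
gives $Ch_c(Z)=Ch_c(Y)$ whenever $Ch_c(Y)$ is empty or meets $Z$. This implies
both classical conditions, so $\mathcal{D}$ is unital.
Corollary~\ref{sufficient} provides the mechanisms. By
Proposition~\ref{necessary}, every Cartesian, unital domain with such mechanisms
is contained in $\mathcal{D}$.
\end{proof}

\begin{remark}
Rivals exist whenever $|C|\geq2$ and every college and student share a contract.
\citet{Schlegel2020} does not state a condition of this kind, but
Corollary~\ref{maximal} needs one. With one college and one contract term,
letting the college choose from the acceptable contracts is always stable and
strategy-proof. This includes a college that wants two students together or not
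at all, which violates OS. Theorems~\ref{main} and~\ref{converse} and
Corollary~\ref{sufficient} need no such condition.\qed
\end{remark}

\section{Conclusion}

With monotone preferences, whether a contract can be offered to a college
depends only on whether a fixed set of other contracts is rejected. Under
observable substitutability, any two histories of offers can therefore be
merged. This fact is enough to prove Schlegel's theorem and its converse.

\appendix

\section{Proof of Theorem~\ref{main}}\label{appA}

\begin{lemma}\label{union}
If $Ch_c$ satisfies OS and $A$ and $B$ are observable, then $A\leadsto A\cup B$.
\end{lemma}

\begin{proof}
Induct on $|A|+|B|$. The case $B=\emptyset$ is trivial, so let
$B'\to B=B'\cup\{x\}$ with $B'$ observable. The induction hypothesis for $(A,B')$
and for $(B',A)$ gives $A\leadsto A\cup B'$ and $B'\leadsto A\cup B'$. By the
latter and OS, $P(x)\subseteq R_c(B')\subseteq R_c(A\cup B')$. Hence at most one
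more step leads from $A\cup B'$ to $A\cup B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By the lemma, unions of observable sets are observable. So $Y^\vee$ is the
largest observable subset of $\U(Y)$. Define $Ch'_c$ by~\eqref{virtual}. Since
$Ch'_c(Y)\subseteq Y^{\min}$, it chooses at most one contract per student and is
monotone in contract terms. Note also that
\begin{equation}\label{above}
P(x)\subseteq R_c(A)\quad\text{whenever $A$ is observable and $x\in A$,}
\end{equation}
because $P(x)$ is rejected when $x$ is added and stays rejected by OS.

\medskip
\noindent\textbf{Counting.} We claim that $|Ch'_c(Y)|=|Ch_c(Y^\vee)|$. List a
student's contracts in $\U(Y)$ from best to worst. By~\eqref{above}, those in
$R_c(Y^\vee)$ form an initial segment. If this segment is the whole list, the
student appears in neither chosen set. Otherwise he appears in both. The last
contract of the list is in $Ch'_c(Y)$. The first contract $x$ after the segment
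has $P(x)\subseteq R_c(Y^\vee)$, so $Y^\vee\cup\{x\}$ is observable, and hence
$x\in Y^\vee\setminus R_c(Y^\vee)=Ch_c(Y^\vee)$.

\medskip
\noindent\textbf{The classical conditions.} Let $Z\subseteq Y$. Then
$Z^\vee\subseteq Y^\vee$, so $Z^\vee\leadsto Y^\vee$ by the lemma. Using
$Z\cap Y^{\min}\subseteq Z^{\min}$, OS and OLAD, we get
\begin{gather*}
Z\cap Ch'_c(Y)\subseteq Z^{\min}\setminus R_c(Z^\vee)=Ch'_c(Z),\\
|Ch'_c(Z)|=|Ch_c(Z^\vee)|\leq|Ch_c(Y^\vee)|=|Ch'_c(Y)|.
\end{gather*}
These are substitutability and the law of aggregate demand. If
$Ch'_c(Y)\subseteq Z$, the two lines force $Ch'_c(Z)=Ch'_c(Y)$, which is IRC.

\medskip
\noindent\textbf{Equivalence.} If $A$ is observable, then $A^\vee=A$, and
$A\setminus A^{\min}\subseteq R_c(A)$ by~\eqref{above}. Hence
$Ch'_c(A)=Ch_c(A)$. So replacing $Ch_c$ by $Ch'_c$ changes no round of the CO
algorithm, once we know the following.
\begin{itemize}
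\item[$(*)$] \emph{If $Ch_c$ satisfies OS, then for all $Ch_{-c}$ and $\succeq$
the offers to $c$ in the CO algorithm accumulate by steps. In particular, $c$
chooses only from observable sets.}
\end{itemize}
To see this, list these contracts in the order in which they are first offered,
breaking ties arbitrarily, and suppose that those before $x$ were added by steps.
By monotonicity, each contract in $P(x)$ was rejected in a round before $x$ was
offered, hence from an initial segment of the list that ends before $x$. By OS it
is still rejected just before $x$ is added. So $x$ too is added by a step.
\end{proof}

\section{Proof of Theorem~\ref{converse}}\label{appB}

\begin{proof}
Fix $c$. Steps and observable sets refer to $Ch'_c$, which satisfies OS. We show
by induction on $|A|$ that $Ch_c(A)=Ch'_c(A)$ for every observable $A$.

Since $A=\U(A)$, there is a monotone profile $\succeq$ whose acceptable
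contracts are exactly $A$. Let $F\subseteq A$ be the final set of offers in the
CO algorithm for $(Ch',\succeq)$. By $(*)$ and Lemma~\ref{union}, $F\leadsto A$.
But no step adds a contract $x\in A\setminus F$ to $F$, since in the last round
$x_S$ applies with a contract in $P(x)$ that is not rejected. Thus $F=A$. The
sets of offers that occur before $A$ are smaller and observable. By the induction
hypothesis, the algorithm for $(Ch,\succeq)$ passes through the same sets and also
reaches $A$. No other contract is acceptable, so
\[
Ch_c(A)=\CO(Ch,\succeq)=\CO(Ch',\succeq)=Ch'_c(A).
\]

It follows that the two functions allow the same sequences of steps from the
empty set and make the same choices along them. So $Ch_c$ inherits OS from
substitutability of $Ch'_c$, and OLAD from the law of aggregate demand.
\end{proof}

\section{Proof of Proposition~\ref{necessary}}\label{appC}

A \textbf{run} for $(Ch,\succeq)$ starts from $F=\emptyset$ and adds one
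acceptable contract $x\notin F$ at a time, subject to the rule that all contracts
that $x_S$ prefers to $x$ lie in $R(F)$. By monotonicity, each college's
contracts are added by steps. The run is \textbf{complete} if no contract can be
added. It has a \textbf{recall} if $R(F)$ loses an element at some point. A
\textbf{truncation} of $\succeq$ is a profile, different from $\succeq$, obtained
by moving the outside option up in some rankings. Truncations are monotone.

\begin{lemma}\label{unique}
Let $\M$ be stable and strategy-proof for $Ch$, and suppose that no run for a
truncation of $\succeq$ has a recall. If a complete run for $\succeq$ ends at
$F$, then $D(\M(\succeq))=F$ and $\M(\succeq)=Ch(F)$.
\end{lemma}

\begin{proof}
Truncations inherit the hypothesis, so by induction on the number of acceptable
contracts we may assume the conclusion for them. Let $W=\M(\succeq)$.
By~\eqref{stable}, it suffices to show that $D(W)_s=F_s$ for every $s$. Both sets
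are initial segments of the list of acceptable contracts of $s$, and they are
nonempty if the list is. Suppose that they differ, and let $w$ be the last
contract of the shorter one. Let $\succeq'$ be the truncation that cuts the list
of $s$ after $w$. Each option is on the same side of $w$ under $\succeq_s$ and
$\succeq'_s$, so strategy-proofness, applied in both directions, gives
\begin{equation}\label{sp}
w\in W\iff w\in\M(\succeq').
\end{equation}

If $F_s$ is shorter, then $w\notin W$. The given run is also a complete run for
$\succeq'$. So it has no recall, and $F_s\setminus\{w\}\subseteq R(F)$. Since the
run is complete for $\succeq$, we get $w\in Ch(F)=\M(\succeq')$, contrary
to~\eqref{sp}.

If $D(W)_s$ is shorter, then $w\in W$. Stop the run just before it adds the
contract that follows $w$ on the list of $s$. This is a run for $\succeq'$ at
whose end $w$ is rejected. Extend it to a complete run for $\succeq'$, ending at
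$F'$. There is no recall, so $w\notin Ch(F')=\M(\succeq')$, again contrary
to~\eqref{sp}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{necessary}]
Let $d$ be a rival of $c$, and let $d^i$ be the contract between $d$ and student
$i$ with the best terms. College $d$ will choose the best available contract from
a specified ranking and reject all others. The remaining colleges reject
everything. Only $c$ can then cause a recall. Once the ranking is specified, let
$\M$ be a stable and strategy-proof mechanism.

Each part of the proof starts from a step $A\to B=A\cup\{x\}$ with $A$ observable
and $Ch_c(A)\neq Ch_c(B)$. Put $s=x_S$. Then $A_s=P(x)\subseteq R_c(A)$, and
$x\in Ch_c(B)$ by IRC. We describe preferences by lists of acceptable contracts,
with contracts at $c$ in the order of their terms. Unless stated otherwise,
student $i$ has the list $B_i$. All lists below extend to monotone preferences.
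In the description of a run, an observable set stands for steps that lead to it.

\medskip
\noindent\textbf{OS.} Suppose that some $y$ lies in $R_c(A)\cap Ch_c(B)$, and
choose such a step with $|B|$ minimal. Then $r:=y_S\neq s$, since $x$ and $y$ are
both chosen from $B$. Let $d$ rank $d^r$ above $d^s$. By minimality, a run whose
offers to $c$ form a proper subset of $B$ has no recall.

First let every student $i$ have the list $B_i$. Lemma~\ref{unique} applies to
the complete run $B$ and gives $D(Ch_c(B))=B$. So $y$ is the last contract of
$B_r$. As there is no recall on the way to $A$, it follows that
$B_r=P(y)\cup\{y\}\subseteq R_c(A)$. Now take the lists
\[
r:\ B_r,\,d^r\qquad\qquad s:\ A_s,\,d^s,\,x.
\]
A truncation either removes a contract of $B$ or removes only $d^r$. In the
second case $d^s$ is never rejected, so $x$ is never offered. Hence
Lemma~\ref{unique} applies again. But at the end of the complete run
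$A,d^r,d^s,x$, both $y$ and $d^r$ are chosen. So $\M$ gives $r$ two contracts, a
contradiction.

\medskip
\noindent\textbf{OLAD.} By OS no run has a recall, so Lemma~\ref{unique} always
applies. Suppose that $|Ch_c(B)|<|Ch_c(A)|$. Since $s$ is chosen from $B$ but not
from $A$, two other students $q$ and $r$ are chosen from $A$ but not from $B$.
Let $d$ rank $d^r$ above $d^q$ above $d^s$. Let $E$ be the largest observable
subset of $B\setminus B_q$. By Lemma~\ref{union}, it exists and $E\leadsto B$. We
show that $q$ can manipulate $\M$.

\emph{Case 1: $B_r\not\subseteq R_c(E)$.} Take the lists
\[
r:\ B_r,\,d^r\qquad\qquad q:\ B_q,\,d^q.
\]
The complete run $B,d^r,d^q$ leaves $q$ unmatched. If $q$ reports only $d^q$, the
run $E,d^q$ is complete, because $E$ is largest and $d^r$ cannot be added. So $q$
obtains $d^q$.

\emph{Case 2: $B_r\subseteq R_c(E)$.} Take the lists
\[
r:\ B_r,\,d^r\qquad\qquad q:\ d^q,\,B_q\qquad\qquad s:\ A_s,\,d^s,\,x.
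\]
Add $d^q$, take the steps to $E$, add $d^r$, and take the steps from $E$ to $B$,
inserting $d^s$ immediately before $x$ wherever $x$ occurs. This is a run, since
$d^s$ is rejected on arrival and $d^q$ is rejected before any contract of $B_q$ is
added. It is complete and leaves $q$ unmatched. If $q$ reports only $B_q$, the run
$A,d^s$ is complete, because $r$ and $s$ both have a chosen contract. So $q$
obtains his contract in $Ch_c(A)$.

In both cases $q$ gains by misreporting, a contradiction.
\end{proof}

\end{document}
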